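# The cost of removing the defect in Talagrand's inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Markov chains that are positively curved up to an additive error lead to a defective form of Talagrand's transport-entropy inequality. The simplest source of such a defect is a bounded displacement of a measure satisfying the usual inequality. We ask how much is lost in going back. Given a measure on $\mathbb R^d$ with the defective inequality, one may discard half of its mass and move the rest by a fixed, arbitrarily large distance. We prove that the best transport constant obtainable in this way is, in the worst case, exactly of order $d$. If the displacement is measured on average and traded against the square root of the constant, the loss remains polynomial, between $(d/\log d)^{1/10}$ and $d^{1/4}$. The lower bounds hold already for the Poincaré inequality, and come from codes on algebraic curves.

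## 1 Introduction

Functional inequalities are a standard way to prove concentration of measure, but they are much more fragile than concentration itself. Rounding a Gaussian vector to a fine grid destroys its Poincaré inequality and hardly affects its tails. This paper measures how far such damage can be repaired by moving mass.

### 1.1 Defective transport-entropy inequalities

Write $W_p$ for the Euclidean Wasserstein distances and $\mathcal H$ for the relative entropy. Following Pedrotti [Ped26], we say that $\pi\in\mathrm{T_2H}(A,B)$ if
$$W_2(\nu,\pi)\le\sqrt{2A\,\mathcal H(\nu\,|\,\pi)}+B\qquad\text{for every probability measure }\nu .$$
Let $C_{\rm T}(\mu)$ be the least $A$ with $\mu\in\mathrm{T_2H}(A,0)$. Let $C_{\rm PI}(\mu)$ be the best constant in $\mathrm{Var}_\mu f\le C_{\rm PI}(\mu)\int|\nabla f|^2d\mu$, for $f\in C_c^\infty$. Recall that $C_{\rm PI}\le C_{\rm T}$ [OV00].

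The defective inequality has two stability properties.

**Proposition 1.1** ([Ped26, Lemma 2.1 and Theorem 2.4]).

1. If $C_{\rm T}(\mu)\le A$ and $W_\infty(\mu,\pi)\le D$, then $\pi\in\mathrm{T_2H}(A,2D)$.
2. Let $P$ be a Markov kernel with $\delta_xP\in\mathrm{T_2H}(A,B)$ and $W_2(\delta_xP,\delta_yP)\le K|x-y|+M$ for all $x,y$. If $\mu_0\in\mathrm{T_2H}(J,S)$, then $\mu_0P\in\mathrm{T_2H}(A+K^2J,\,KS+B+M)$.

The second statement extends the method of [Mar96, DGW04] to Ollivier's curvature up to $M$ [Oll09]. It is formulated in [Ped26] for $K\le1$ and for kernels from a space to itself. Its proof uses neither restriction.

### 1.2 Examples

**Log-Lipschitz perturbations.** If $V$ is $\alpha$-convex and $H$ is $L$-Lipschitz, the measures proportional to $e^{-V-H}$ and $e^{-V}$ are at $W_\infty$-distance at most $L/\alpha$. For these model targets of [Ped26], the defect is explained by a displacement.

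**Coarse Lipschitz images.** Let $\Psi$ be a map between Euclidean spaces with $|\Psi(x)-\Psi(y)|\le|x-y|+1$. Restrict it to a $1$-net and extend by Kirszbraun's theorem. This gives a $2$-Lipschitz map within distance $4$ of $\Psi$. So if $C_{\rm T}(\nu)\le1$, then $\Psi_\#\nu$ is within $W_\infty$-distance $4$ of a measure with $C_{\rm T}\le4$, in any dimension.

**Sparse tails.** The measure proportional to $\sum_{k\ge1}e^{-4^k}\delta_{2^k}$ satisfies a defective inequality. Every measure at finite $W_\infty$-distance from it has disconnected support. A converse to Proposition 1.1(1) must therefore allow some mass to be discarded.

### 1.3 The converse problem

By scaling, it suffices to consider $A=B=1$. Define
$$\mathcal K(d,D)=\sup_{\pi}\ \inf\big\{C_{\rm T}(\mu):\ W_\infty(\mu,\pi')\le D\text{ for some probability measure }\pi'\le2\pi\big\},$$
where $\pi$ ranges over the measures on $\mathbb R^d$ in $\mathrm{T_2H}(1,1)$. How does $\mathcal K(d,D)$ grow with $d$ when $D$ is a large constant?

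The defective inequality is equivalent to Gaussian concentration [GRS11], and the usual one to dimension-free Gaussian concentration [Goz09]. Under suitable curvature lower bounds the first implies the second with no displacement [Mil10, GRS11]. Here no curvature is assumed.

The closest earlier results concern the fastest mixing Markov chain on a graph [Roc05, OZ22]. A graph of maximum degree $\Delta$ with constant vertex expansion carries a reversible chain of relaxation time $O(\log\Delta)$ [JPV22, KLT22]. Proximity graphs of spheres show that the logarithm is needed [KLT22]. Since nets in $\mathbb R^d$ have $\log\Delta\asymp d$, this suggests a linear loss. These examples give no lower bound on $\mathcal K$, however. Once $D$ exceeds the mesh, a net of the sphere can be replaced by the sphere.

### 1.4 Main results and paper organization

Throughout, $c$ and $C$ denote positive universal constants.

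**Theorem 1.2.** For $D\ge C$ and $d\ge CD^8\log D$,
$$\frac{c\,d}{D^8\log D}\ \le\ \mathcal K(d,D)\ \le\ \frac{C\,d}{D^2}.$$
In particular, $\mathcal K(d,D)\asymp_D d$ for each fixed $D\geq C$. The lower bound also holds with $C_{\rm PI}$ in place of $C_{\rm T}$.

Every $\pi\in\mathrm{T_2H}(1,1)$ has total variance $O(d)$. Thus all admissible modifications of a concentrated measure can have a Poincaré constant of the order of its total variance. The failure remains polynomial when the displacement is only controlled on average.

**Theorem 1.3.** For $d\ge C$, with $\pi$ ranging over the same class,
$$c\Big(\frac d{\log d}\Big)^{1/10}\le\sup_\pi\inf_\mu\Big(W_1(\mu,\pi)+\sqrt{C_{\rm PI}(\mu)}\Big)\le\sup_\pi\inf_\mu\Big(W_2(\mu,\pi)+\sqrt{C_{\rm T}(\mu)}\Big)\le Cd^{1/4}.$$

We do not determine the dependence on $D$ in Theorem 1.2, nor the exponent in Theorem 1.3.

Section 2 proves the upper bounds and Section 3 constructs the examples. Section 4 deduces the two theorems. Two standard lemmas are proved in the appendix.

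## 2 Removing the defect

**Theorem 2.1.** Let $\pi\in\mathrm{T_2H}(1,1)$ on $\mathbb R^d$ and let $R\ge22$. There are a set $\Omega$ with $\pi(\Omega)\ge0.99$ and a probability measure $\mu$ such that
$$W_\infty\big(\mu,\pi(\cdot\,|\,\Omega)\big)\le R+1,\qquad C_{\rm T}(\mu)\le C\,(R^2+d/R^2).$$

We first delete the poorly connected parts of $\pi$, as in the pruning of expander graphs. Write $S^r$ for the closed $r$-neighbourhood of $S$, and set $r_j=11\sqrt j$ for integers $j\ge1$.

**Lemma 2.2.** There are a set $\Omega$ with $\pi(\Omega)\ge0.99$ and a probability measure $\bar\pi$ on a finite set $\Sigma$ such that $W_\infty(\bar\pi,\pi(\cdot\,|\,\Omega))\le1$ and
$$\bar\pi(S^{r_j})\ge\min\{e^j\bar\pi(S),\,3/4\}\qquad(S\subset\Sigma,\ j\ge1).\tag{2.1}$$

*Proof.* Divide a ball of mass at least $0.999$ into finitely many cells of diameter at most $1$. Collapse the mass of each cell onto one of its points. This gives a sub-probability measure $\pi_0$.

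Applying the defective inequality to $\pi$ conditioned on unions of cells gives, for $S,T\subset\operatorname{supp}\pi_0$,
$$\operatorname{dist}(S,T)\le\sqrt{2\log(1/\pi_0(S))}+\sqrt{2\log(1/\pi_0(T))}+4 .$$
With $\varepsilon_j=10^{-3}e^{-2j}$, it follows that
$$\pi_0(S)\ge\varepsilon_j\ \Longrightarrow\ \pi_0(S^{r_j})>0.89.\tag{2.2}$$

Start from $\Sigma=\operatorname{supp}\pi_0$. Whenever some $S\subset\Sigma$ and $j$ satisfy $\pi_0(S^{r_j}\cap\Sigma)<\min\{e^j\pi_0(S),3/4\}$, remove $S$ from $\Sigma$ and give it the label $j$.

The total mass with label $j$ always stays below $\varepsilon_j$. Indeed, consider the first removal at which this fails for some $j$. The $r_j$-neighbourhood of the points labelled $j$ is covered by:

- the previously removed points, of mass at most $\sum_i\varepsilon_i<10^{-3}$;
- the neighbourhoods of the earlier sets labelled $j$, taken in $\Sigma$ at the time of their removal, of total mass at most $e^j\varepsilon_j<10^{-3}$;
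- the neighbourhood in $\Sigma$ of the last set, of mass less than $3/4$.

This contradicts (2.2). When the procedure stops, let $\bar\pi$ be the normalized restriction of $\pi_0$ to $\Sigma$, and let $\Omega$ be the union of the surviving cells. ∎

The next lemma is the only place where the dimension enters. It combines the vertex Cheeger inequality of [BHT00] and a Gaussian projection, as in [JPV22, KLT22], with a smoothing in the ambient space. The variance of a vector-valued map is the sum of the variances of its coordinates, and $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm.

**Lemma 2.3.** For $F\in C^1(\mathbb R^d;\mathbb R^k)$, put $m(x)=\max_{|z-x|\le R}\|DF(z)\|_{\rm HS}$. Then
$$\mathrm{Var}_{\bar\pi}F\le\Lambda\int m^2\,d\bar\pi,\qquad\Lambda=C(R^2+d/R^2).$$

*Proof.* Suppose that $u\ge0$ on $\Sigma$ and $\bar\pi(u>0)\le\frac12$. Let $u^*(x)$ be the maximum of $u$ within distance $r_1$ of $x$. Applying (2.1) to level sets gives $\|u^*\|_2^2\ge\frac32\|u\|_2^2$, and hence $\|u\|_2\le C\|u^*-u\|_2$. Use this for the positive and negative parts of $f$ minus a median. We obtain, for scalar $f\in C^1$,
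$$\mathrm{Var}_{\bar\pi}f\le C\int\max_{|h|\le r_1}|\nabla f(x+h)|^2\,d\bar\pi(x).\tag{2.3}$$

Let $\gamma=\mathcal N(0,\frac{R^2}{16d}I_d)$, and let $\gamma'$ be $\gamma$ conditioned on the ball of radius $R/2$. By Markov's inequality, $\gamma'\le2\gamma$. The map $\bar F=F*\gamma'$ satisfies $|F-\bar F|\le Rm$. Put $f_G=\langle G,\bar F\rangle$, where $G$ is standard Gaussian in $\mathbb R^k$.

Fix $x$ with $m(x)>0$ and set
$$\varphi(z)=\frac{|DF(x+z)^{\top}G|^2}{4m(x)^2}\,\mathbf 1_{|z|\le R}.$$
This is a non-negative quadratic form in $G$ of trace at most $\frac14$. By convexity, $\mathbb E e^{\varphi(z)}\le\mathbb Ee^{G_1^2/4}=\sqrt2$. For $|h|\le r_1\le R/2$, the entropy inequality for a translate of $\gamma$ gives
$$|\nabla f_G(x+h)|^2\le8m(x)^2\int\varphi(h+z)\,d\gamma(z)\le8m(x)^2\Big(\frac{8d\,r_1^2}{R^2}+\log\int e^\varphi d\gamma\Big).$$
The right-hand side does not depend on $h$, and its expectation is at most $Cm(x)^2(1+d/R^2)$. If $m(x)=0$, the left-hand side vanishes. Since $\mathrm{Var}_{\bar\pi}\bar F=\mathbb E\,\mathrm{Var}_{\bar\pi}f_G$, the lemma follows from (2.3). ∎

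We now dualize, in the spirit of [Roc05].

**Lemma 2.4.** There is a pair $(X,Z)$ with $X\sim\bar\pi$ and $|Z-X|\le R$ such that $\mu=\mathrm{law}(Z)$ satisfies $C_{\rm PI}(\mu)\le4(\Lambda+R^2)$.

*Proof.* The laws of pairs $(X,Y)$ with $X\sim\bar\pi$ and $|Y-X|\le R$ form a convex, weakly compact set. We claim that one of them satisfies
$$\mathrm{Var}f(X)\le\Lambda\,\mathbb E|\nabla f(Y)|^2\qquad\text{for all }f\in C^1.$$
By compactness it suffices to treat finitely many functions $f_1,\dots,f_k$. Suppose no law works for all of them. Separation from the non-negative orthant of $\mathbb R^k$ then gives $a_i\ge0$ such that
$$\sum_i a_i\big(\Lambda\mathbb E|\nabla f_i(Y)|^2-\mathrm{Var}f_i(X)\big)<0$$
for every admissible law. Take $F=(\sqrt{a_i}f_i)_i$, and let $Y$ maximize $\|DF\|_{\rm HS}$ within distance $R$ of $X$. This contradicts Lemma 2.3.

Let $Z=X+T(Y-X)$, where $T$ is independent with law $\frac12\delta_1+\frac12\mathrm{Unif}[0,1]$. Then
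$$\mathrm{Var}f(Z)\le2\Lambda\mathbb E|\nabla f(Y)|^2+2R^2\,\mathbb E\int_0^1|\nabla f(X+t(Y-X))|^2dt\le4(\Lambda+R^2)\,\mathbb E|\nabla f(Z)|^2.\qquad∎$$

It remains to pass to the transport inequality. As in [CG06], we truncate the density. Its large values are spread out using (2.1).

*Proof of Theorem 2.1.* Take $\mu$ from Lemma 2.4, and let $\nu=g\mu$ have finite entropy $H=\int(g\log g-g+1)\,d\mu$. For $j\ge1$, let $\nu_j$ be the restriction of $\nu$ to $\{e^j<g\le e^{j+1}\}$, and let $m_j$ be its mass. Then
$$\int_{g\le e}(g-1)^2d\mu+\sum_jj\,m_j\le CH.\tag{2.4}$$

Send $\nu_j$ to $\Sigma$ through the conditional law of $X$ given $Z$. The resulting measure $\rho_j$ has mass $m_j$ and satisfies $\rho_j\le e^{j+1}\bar\pi$. With $\kappa_j=2m_j+e^{1-j}$, inequality (2.1) gives
$$\rho_j(S)\le\min\{e^{j+1}\bar\pi(S),m_j\}\le\kappa_j\,\bar\pi(S^{r_{2j}})\qquad(S\subset\Sigma).$$
By the weighted form of Hall's theorem, $\rho_j$ can be moved a distance at most $r_{2j}$ onto a measure bounded by $\kappa_j\bar\pi$. Send this measure back through the conditional law of $Z$ given $X$. We obtain $g_j\mu$ with $g_j\le\kappa_j$ and $\int g_j\,d\mu=m_j$.

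Let $\tilde g=g\mathbf 1_{g\le e}+\sum_jg_j$. By (2.4),
$$W_2^2(\nu,\tilde g\mu)\le\sum_jm_j(2R+r_{2j})^2\le CR^2H.$$
Since $\sum_j\kappa_j<4$, we also have
$$\int(\tilde g-1)^2d\mu\le2\int_{g\le e}(g-1)^2d\mu+2\mu(g>e)+8\sum_jm_j\le CH.$$
Lemma A.1 yields $W_2^2(\tilde g\mu,\mu)\le C\,C_{\rm PI}(\mu)H$. The triangle inequality completes the proof. ∎

## 3 A defect that survives displacement

**Theorem 3.1.** There is a universal $b_0$ with the following property. For all integers $b\ge b_0$ and $w\ge b_0b$, there is a finitely supported $\pi\in\mathrm{T_2H}(C,C)$, in dimension $d\le Cwb^3\log b$, such that:

1. if $\pi'\le2\pi$ and $W_\infty(\mu,\pi')\le c\sqrt b$, then $C_{\rm PI}(\mu)\ge c\,w/b$;
2. every $\mu$ satisfies $W_1(\mu,\pi)+\sqrt{C_{\rm PI}(\mu)}\ge c\min\{\sqrt b,\sqrt{w/b}\}$.

A sample from $\pi$ will consist of a lattice point $\eta$ and a random codeword that stores $\eta$ modulo a constant. Any $w$ stored symbols can be rewritten by a displacement of order one, and this yields concentration. Yet most individual symbols cannot be changed more cheaply, even starting at distance $c\sqrt b$ from the support. They can therefore be read by functions with bounded gradient, which we insert in the Poincaré inequality.

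The storage scheme is related to packed secret sharing [FY92] and its version on curves [CC06]. The decoder uses the interpolation step of Sudan's algorithm [Sud97].

### 3.1 The code

We use the following theorem [TVZ82]. For distinct primes $p,N\ge5$, the modular curve $X_0(N)$ over $\mathbb F_{p^2}$ is smooth, projective and geometrically irreducible. It has genus at most $(N+1)/12$ and at least $(p-1)(N+1)/12$ rational points.

Put $n=32bw$. Choose primes $p\in[130b,260b]$ and $N\in(6w,12w)$, and write $q=p^2$ and $\mathbb F=\mathbb F_q$. The curve then has genus at most $w$ and at least $2n+1$ rational points. Fix one of them, $O$, and two disjoint sets $\mathcal S,\mathcal T$ of $n$ others.

Let $L_k$ be the space of rational functions that are regular away from $O$ and have a pole of order at most $k$ there. Clearly $L_kL_l\subset L_{k+l}$. By degree considerations and the Riemann–Roch theorem:

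- **(a)** a non-zero element of $L_k$ has at most $k$ zeros;
- **(b)** $\dim L_k\ge k+1-w$;
- **(c)** if $S\cup\{\tau\}$ consists of rational points other than $O$, and $\tau\notin S$, then some element of $L_{|S|+2w}$ vanishes on $S$ and not at $\tau$.

Let $\mathcal G=\mathcal S\times\mathbb F^*$. We view $x\in\mathbb F^{\mathcal G}$ as an array with columns $t\in\mathcal S$ and rows $\beta\in\mathbb F^*$. For $y\in\mathbb F^{\mathcal T}$, let $\mathcal C_y$ be the set of arrays such that
$$\sum_{(t,\beta)\in\mathcal G}x(t,\beta)\,\phi(t,\beta)=\sum_{\tau\in\mathcal T}y_\tau\,\phi(\tau,0)\tag{3.1}$$
for every $\phi(t,\beta)=\sum_{s=0}^{2b-1}\phi_s(t)\beta^s$ with all $\phi_s\in L_{n/2}$. Write $|\cdot|_0$ for the number of non-zero entries.

**Lemma 3.2.** Each $\mathcal C_y$ is a coset of $\mathcal C_0$, and contains an array with $|x|_0\le n\lceil|y|_0/w\rceil$.

*Proof.* By linearity, assume $|y|_0\le w$. By (b), some non-zero $h\in L_{2w}$ vanishes on the support of $y$. By (a), the set $\mathcal S'=\{t\in\mathcal S:h(t)\ne0\}$ has more than $5n/8$ points. So evaluation on $\mathcal S'$ is injective on $L_{5n/8}$, and there are coefficients $a_t$ with
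$$\sum_{t\in\mathcal S'}a_tf(t)=\sum_\tau y_\tau f(\tau)\qquad(f\in L_{5n/8}).$$
Each $f(t)=\phi(t,h(t))$ lies in $L_{n/2+4bw}=L_{5n/8}$, and $f(\tau)=\phi(\tau,0)$ on the support of $y$. Set $x(t,h(t))=a_t$ for $t\in\mathcal S'$, and $x=0$ elsewhere. ∎

Let $\ell=\lceil\log_2q\rceil$. A maximal $1$-separated subset of the ball of radius $2$ in $\mathbb R^\ell$ has at least $2^\ell$ points. Hence there is an injection $\iota:\mathbb F\to\mathbb R^\ell$ whose values are at mutual distances in $[1,4]$. Define $\psi(x)=n^{-1/2}(\iota(x_g))_{g\in\mathcal G}$, so that
$$|\psi(x)-\psi(x')|^2\le16\,|x-x'|_0/n.\tag{3.2}$$

**Lemma 3.3.** If $x$ is uniform on $\mathcal C_y$, then $\mathrm{law}(\psi(x))\in\mathrm{T_2H}(C,C)$.

*Proof.* It suffices to prove that
$$\mathbb E\,e^{c|f-\mathbb Ef|}\le2\tag{3.3}$$
for every $f$ that is $1$-Lipschitz for the metric $|x-x'|_0/n$. Indeed, Kantorovich duality and the entropy inequality then bound the transport cost for this metric by $C(\mathcal H+1)$, and (3.2) concludes. By translation, take $y=0$.

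Consider the column moments $x_s(t)=\sum_\beta x(t,\beta)\beta^s$, for $0\le s<2b$. An array belongs to $\mathcal C_0$ exactly when every $x_s$ lies in the annihilator $\mathcal R\subset\mathbb F^{\mathcal S}$ of $L_{n/2}$. The moment map $\mathcal C_0\to\mathcal R^{2b}$ is onto, by Vandermonde's determinant. Let $\bar f$ be the conditional expectation of $f$ given the moments. It is an average of translates of $f$, so it is $1$-Lipschitz.

*Fluctuations of $f-\bar f$.* Given the moments, the columns are independent. In each column, $q-1-2b$ entries are independent and uniform, and they determine the other $2b$. A $\frac1n$-Lipschitz function of a column is within $2b/n$ of a $\frac1n$-Lipschitz function of its free entries: extend it to all columns and set the determined entries to zero. By the bounded differences inequality, after centering it is subgaussian with variance proxy $C(q+b^2)/n^2$. Revealing the columns one at a time shows that $f-\bar f$ is subgaussian with variance proxy $C(q+b^2)/n\le C$.

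*Fluctuations of $\bar f$.* Choose $\beta\in\mathbb F^*$ and $r\in\mathcal R$ uniformly, and add $r$ to row $\beta$. This changes $\bar f$ by at most $1$, and induces a symmetric random walk on $\mathcal R^{2b}$ with increments $(\beta^sr)_s$.

The characters of $\mathcal R^{2b}$ are indexed by tuples $(\alpha_s)_s$ of linear forms on $\mathcal R$. The eigenvalue attached to a non-zero tuple is
$$\mathbb P\Big(\sum_s\beta^s\alpha_s=0\Big)\le\frac{2b-1}{q-1}\le\frac12.$$
Suppose a set has measure $a\le\frac12$ and its one-step neighbourhood has measure $a^+$. Cauchy–Schwarz gives $a^2\le a^+(a^2+a/4)$, so $a^+\ge\frac43a$. Applied to level sets, this gives exponential tails for $\bar f$ around its median, with universal constants. Together with the first part, this proves (3.3). ∎

### 3.2 The measure

Identify $\mathbb R^n$ with $\mathbb R^{\mathcal T}$. By Lemma A.2, there are a universal $\delta\in(0,1)$ and a subspace $E\subset\mathbb R^n$ of dimension $m\ge\delta n$ such that
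$$\sum_{\tau\in S}e_\tau^2\le\tfrac18|e|^2\qquad(e\in E,\ |S|\le\delta n).\tag{3.4}$$
Set $\rho=\sqrt\delta/16$ and $\varepsilon=\rho/18$. Fix $\lambda\in(0,\rho/2]$ such that $e^{i\lambda}$ is a root of unity, of order $k_0$. We take $b_0\ge\max\{k_0,\varepsilon^{-2}\}$. Increasing $b_0$ further will not affect the other constants.

For $\eta\in\mathbb Z^n$, let $y(\eta)\in\mathbb F^{\mathcal T}$ be the vector of remainders of $\eta$ modulo $k_0$. Since $k_0\le p$, the symbol $y(\eta)_\tau$ determines $e^{i\lambda\eta_\tau}$.

We sample in three steps.

1. Draw $v$ uniformly from $[-1,1]^m$, in an orthonormal basis of $E$, and put $\xi=wv/\sqrt n$.
2. Put $\eta=\lfloor\xi+U\rfloor$ coordinatewise, with $U$ independent and uniform on $[0,1)^n$.
3. Draw $x$ uniformly from $\mathcal C_{y(\eta)}$.

Let $\pi$ be the law of $u=(\eta/\sqrt w,\ \psi(x))$, and let $\mathcal X$ be its finite support. The ambient dimension is $d=n+n(q-1)\ell\le Cwb^3\log b$.

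**Lemma 3.4.** We have $\pi\in\mathrm{T_2H}(C,C)$. Moreover, for every $a\in\mathbb R^n$ and every probability measure $\pi'\le2\pi$,
$$\int|\eta-a|\,d\pi'\ge cw.\tag{3.5}$$

*Proof.* The law of $v$ is a $1$-Lipschitz image of a standard Gaussian, so it lies in $\mathrm{T_2H}(1,0)$. We apply Proposition 1.1(2) to the other two steps.

Given $v$, the coordinates of $\eta$ are independent, and each takes at most two consecutive values. On this set, squared distance equals Hamming distance. Marton's inequality [Mar96] bounds the Hamming transport cost to a product of $n$ measures by $\sqrt{n\mathcal H/2}$. Since $n\le w^2$, the conditional law of $\eta/\sqrt w$ lies in $\mathrm{T_2H}(1,1)$. Using the same $U$ for $v$ and $v'$ gives
$$\frac{\mathbb E|\eta-\eta'|^2}w\le\frac{|\xi-\xi'|^2+\sqrt n\,|\xi-\xi'|}w\le(|v-v'|+1)^2.$$

In the third step, the transition laws lie in $\mathrm{T_2H}(C,C)$ by Lemma 3.3. Couple two cosets by the translation from Lemma 3.2. Since $|y(\eta)-y(\eta')|_0\le|\eta-\eta'|^2$, inequality (3.2) gives $|u-u'|^2\le17|\eta-\eta'|^2/w+16$. This proves the first assertion.

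A ball of radius $\sqrt m/10$ in $E$ has volume at most $2^{-m}$, so it contains $v$ with probability at most $\frac14$. Also $|\eta-\xi|\le\sqrt n\le w\sqrt{32/b_0}$. For large $b_0$ it follows that $\pi(|\eta-a|\le\sqrt\delta\,w/20)\le\frac14$, which gives (3.5). ∎

### 3.3 Lipschitz decoding

Call $(z,u)\in\mathbb R^d\times\mathcal X$ a *close pair* if $|z-u|<\varepsilon\sqrt b$. We write $\eta,y,x$ for the data of $u$. Reading $\eta_\tau$ off the first block of coordinates has Lipschitz constant $\sqrt w$. The code reduces this to a constant.

**Lemma 3.5.** There are $16$-Lipschitz maps $\omega_\tau$ from $\mathbb R^d$ to the closed unit disc of $\mathbb C$, for $\tau\in\mathcal T$, with the following property. For every close pair, $\omega_\tau(z)=e^{i\lambda\eta_\tau}$ for all but at most $17\varepsilon^2n$ indices $\tau$.

*Proof.* For $g\in\mathcal G$, let $z_g,u_g\in\mathbb R^\ell$ be the corresponding blocks of coordinates. For a close pair, the set
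$$\mathrm{Err}(z,u)=\Big\{g\in\mathcal G:\ |z_g-u_g|>\frac1{4\sqrt n}\Big\}$$
has at most $16\varepsilon^2bn$ elements. Let $k=\lfloor16\varepsilon^2n\rfloor+w\le17\varepsilon^2n$. Say that the pair *certifies* $\tau$ if there is $Q=\sum_{s<b}Q_s(t)\beta^s$, with all $Q_s\in L_k$, that vanishes on $\mathrm{Err}(z,u)$ and has $Q(\tau,0)\ne0$.

*Every close pair certifies all but at most $k$ indices.* By (b), these polynomials form a space of dimension at least $b(k+1-w)>16\varepsilon^2bn$. So a non-zero one vanishes on $\mathrm{Err}(z,u)$. Since $\beta\neq0$ on $\mathcal G$, we may divide it by a power of $\beta$ and assume $Q_0\ne0$. By (a), $Q(\cdot,0)=Q_0$ has at most $k$ zeros.

*If $(z,u)$ and $(z',u')$ both certify $\tau$, and $|z-z'|\le\frac18$, then $y_\tau=y'_\tau$.* Let $Q,Q'$ be the two polynomials. If $x_g\ne x'_g$ and $g$ lies in neither error set, then $|z_g-z'_g|\ge1/(2\sqrt n)$. There are at most $n/16$ such $g$. Moreover,
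$$|y-y'|_0\le w|u-u'|^2\le w\big(2\varepsilon\sqrt b+\tfrac18\big)^2\le n/32 .$$
Let $S$ consist of the columns of these $g$, together with the indices other than $\tau$ at which $y$ and $y'$ differ. Since $\mathcal S\cap\mathcal T=\emptyset$, we have $\tau\notin S$. Take $f$ as in (c), and put $\phi=QQ'f$.

The degree of $\phi$ in $\beta$ is less than $2b$. Its coefficients lie in $L_{n/2}$, because $2k+3n/32+2w\le n/2$. Subtract the identities (3.1) for $u$ and $u'$. All terms vanish except $(y_\tau-y'_\tau)\phi(\tau,0)$, and $\phi(\tau,0)\ne0$. This proves the claim.

Set $\omega_\tau(z)=e^{i\lambda\eta_\tau}$ whenever some close pair $(z,u)$ certifies $\tau$. By the claim this is well defined, and points with different values are more than $\frac18$ apart. So $\omega_\tau$ is $16$-Lipschitz. Extend it by Kirszbraun's theorem and project onto the disc. ∎

The maps $\omega_\tau$ only see $\eta$ modulo $k_0$. Because $\eta$ is close to $E$, the phases can be unwrapped without increasing the order of the derivative.

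**Lemma 3.6.** There is a locally Lipschitz map $F$ from $\{z:\operatorname{dist}(z,\mathcal X)<\varepsilon\sqrt b\}$ to $\mathbb R^n$ such that $\|DF\|_{\rm HS}\le C\sqrt n$ almost everywhere, and $|F(z)-\eta|\le C\sqrt n$ for every close pair.

*Proof.* Let $\Pi$ be the orthogonal projection onto $E$. Products and exponentials of vectors are taken coordinatewise. For a close pair, put $\theta_u=\lambda\Pi\eta$. Since $\operatorname{dist}(\eta,E)\le\sqrt n$, Lemma 3.5 gives
$$|\omega(z)-e^{i\theta_u}|\le(9\varepsilon+\lambda)\sqrt n\le\rho\sqrt n.$$
On the ball $B_u=\{\theta\in E:|\theta-\theta_u|\le3\rho\sqrt n\}$, consider
$$T_z(\theta)=\theta+\Pi\,\mathrm{Im}\big(\omega(z)e^{-i\theta}\big).$$
Its differential is the symmetric operator on $E$ with quadratic form $\sum_\tau a_\tau e_\tau^2$, where $a_\tau=1-\mathrm{Re}(\omega_\tau(z) e^{-i\theta_\tau})\in[0,2]$. We have $|a|\le|\omega(z)-e^{i\theta}|\le4\rho\sqrt n$. Thus at most $256\rho^2n=\delta n$ of the $a_\tau$ exceed $\frac14$. By (3.4), the differential has norm at most $\frac14+\frac28=\frac12$.

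Also $|T_z(\theta_u)-\theta_u|\le\rho\sqrt n$. Hence $T_z$ is a contraction of $B_u$, and its unique fixed point $\theta(z)$ lies within $2\rho\sqrt n$ of $\theta_u$.

This point does not depend on $u$. Indeed, if $(z,u')$ is another close pair, then $|\theta_u-\theta_{u'}|\le2\lambda\varepsilon\sqrt{bw}\le\rho\sqrt n$. So the fixed point found in $B_{u'}$ belongs to $B_u$.

Put $F(z)=\theta(z)/\lambda$, so that $|F(z)-\eta|\le C\sqrt n$. If $z,z'$ are close to the same $u$, then $|T_z-T_{z'}|\le|\omega(z)-\omega(z')|$ on $B_u$, and therefore
$$|F(z)-F(z')|\le\frac2\lambda|\omega(z)-\omega(z')|.$$
Comparing partial derivatives gives $\|DF\|_{\rm HS}^2\le4\lambda^{-2}\sum_\tau\|D\omega_\tau\|_{\rm HS}^2$ almost everywhere. Each $D\omega_\tau$ has rank at most $2$ and norm at most $16$, so the right-hand side is at most $Cn$. ∎

*Proof of Theorem 3.1.* Suppose that $W_\infty(\mu,\pi')\le\frac12\varepsilon\sqrt b$. Then $\mu$ is supported on a compact subset of the domain of $F$. Mollify $F$, cut it off away from this set, and apply the Poincaré inequality to each coordinate. Passing to the limit gives $\mathrm{Var}_\mu F\le Cn\,C_{\rm PI}(\mu)$. Use (3.5) with $a=\int F\,d\mu$, and couple $\mu$ and $\pi'$ optimally. By Lemma 3.6,
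$$cw\le C\sqrt n\,\big(1+\sqrt{C_{\rm PI}(\mu)}\big).$$
Since $w^2/n=w/(32b)\ge b_0/32$, part 1 follows for large $b_0$.

For part 2, let
$$\tilde F(z)=\Big(1-\frac{2\operatorname{dist}(z,\mathcal X)}{\varepsilon\sqrt b}\Big)_+F(z),$$
extended by zero. Since $|F|\le Cw$, we have $\|D\tilde F\|_{\rm HS}\le\Gamma:=C(\sqrt n+w/\sqrt b)$ almost everywhere on $\mathbb R^d$. In particular $\tilde F$ is $\Gamma$-Lipschitz, and it equals $F$ on $\mathcal X$. Using (3.5) with $\pi'=\pi$ and $a=\int\tilde F\,d\mu$ gives
$$cw\le C\sqrt n+\Gamma\,W_1(\mu,\pi)+\Gamma\sqrt{C_{\rm PI}(\mu)}.$$
The first term is absorbed as before, and $w/\Gamma\ge c\min\{\sqrt{w/b},\sqrt b\}$. ∎

## 4 Dependence on the dimension

A universal dilation puts the measures of Theorem 3.1 in $\mathrm{T_2H}(1,1)$. They may also be placed in any higher dimension. Indeed, projecting $\mu$ back increases neither its Poincaré constant nor its distance from $\pi$ or $\pi'$.

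*Proof of Theorem 1.2.* The upper bound is Theorem 2.1 with $R=D-1$, since $D^2\le d/D^2$.

For the lower bound, take $b$ to be a sufficiently large multiple of $D^2$, and $w=\lfloor cd/(b^3\log b)\rfloor$. The assumption on $d$ ensures that $w\ge b_0b$. By Theorem 3.1(1), every admissible $\mu$ satisfies
$$C_{\rm T}(\mu)\ge C_{\rm PI}(\mu)\ge\frac{cw}b\ge\frac{cd}{D^8\log D}.\qquad∎$$

*Proof of Theorem 1.3.* For the upper bound, apply Theorem 2.1 with $R=d^{1/4}$. The defective inequality gives $W_2(\pi(\cdot\,|\,\Omega),\pi)\le2$, so the conditioning costs only a constant. For the lower bound, apply Theorem 3.1(2) with $b=\lfloor c(d/\log d)^{1/5}\rfloor$ and $w=b^2$. ∎

## References

- [AGS08] L. Ambrosio, N. Gigli, G. Savaré. *Gradient flows in metric spaces and in the space of probability measures.* 2nd ed., Birkhäuser, 2008.
- [BHT00] S. Bobkov, C. Houdré, P. Tetali. $\lambda_\infty$, vertex isoperimetry and concentration. *Combinatorica* 20 (2000).
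- [CC06] H. Chen, R. Cramer. Algebraic geometric secret sharing schemes and secure multi-party computations over small fields. *CRYPTO* 2006.
- [CG06] P. Cattiaux, A. Guillin. On quadratic transportation cost inequalities. *J. Math. Pures Appl.* 86 (2006).
- [DGW04] H. Djellout, A. Guillin, L. Wu. Transportation cost-information inequalities and applications to random dynamical systems and diffusions. *Ann. Probab.* 32 (2004).
- [DS01] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the geometry of Banach spaces I*, 2001.
- [FY92] M. Franklin, M. Yung. Communication complexity of secure computation. *STOC* 1992.
- [Goz09] N. Gozlan. A characterization of dimension free concentration in terms of transportation inequalities. *Ann. Probab.* 37 (2009).
- [GRS11] N. Gozlan, C. Roberto, P.-M. Samson. From concentration to logarithmic Sobolev and Poincaré inequalities. *J. Funct. Anal.* 260 (2011).
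- [JPV22] V. Jain, H. T. Pham, T.-D. Vuong. Dimension reduction for maximum matchings and the fastest mixing Markov chain. arXiv:2203.03858.
- [KLT22] T. C. Kwok, L. C. Lau, K. C. Tung. Cheeger inequalities for vertex expansion and reweighted eigenvalues. arXiv:2203.06168.
- [Mar96] K. Marton. Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. *Ann. Probab.* 24 (1996).
- [Mil10] E. Milman. Isoperimetric and concentration inequalities: equivalence under curvature lower bound. *Duke Math. J.* 154 (2010).
- [Oll09] Y. Ollivier. Ricci curvature of Markov chains on metric spaces. *J. Funct. Anal.* 256 (2009).
- [OV00] F. Otto, C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.* 173 (2000).
- [OZ22] S. Olesker-Taylor, L. Zanetti. Geometric bounds on the fastest mixing Markov chain. *ITCS* 2022.
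- [Ped26] F. Pedrotti. Entropy-Wasserstein regularization, defective local concentration and a cutoff criterion beyond non-negative curvature. arXiv:2601.13259.
- [Pey18] R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM Control Optim. Calc. Var.* 24 (2018).
- [Roc05] S. Roch. Bounding fastest mixing. *Electron. Commun. Probab.* 10 (2005).
- [Sud97] M. Sudan. Decoding of Reed Solomon codes beyond the error-correction bound. *J. Complexity* 13 (1997).
- [TVZ82] M. Tsfasman, S. Vlăduţ, T. Zink. Modular curves, Shimura curves, and Goppa codes, better than Varshamov–Gilbert bound. *Math. Nachr.* 109 (1982).

## A Technical details

The first lemma follows the argument of [Pey18]. We include it because our measures may be singular.

**Lemma A.1.** If $\mu$ is compactly supported and $g$ is a bounded probability density with respect to $\mu$, then
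$$W_2^2(g\mu,\mu)\le4\,C_{\rm PI}(\mu)\int(g-1)^2d\mu .$$

*Proof.* By the Poincaré inequality and Riesz representation, there is $\mathbf v\in L^2(\mu;\mathbb R^d)$ with
$$\int f\,(g-1)\,d\mu=\int\nabla f\cdot\mathbf v\,d\mu\quad(f\in C_c^\infty),\qquad\|\mathbf v\|_2^2\le C_{\rm PI}(\mu)\int(g-1)^2d\mu.$$
The curve $\mu_t=(1-t+tg)\mu$ solves the continuity equation with velocity $\mathbf v/(1-t+tg)$. The norm of this velocity in $L^2(\mu_t)$ is at most $\|\mathbf v\|_2/\sqrt{1-t}$. By [AGS08, Theorem 8.3.1], it bounds the $W_2$-speed of the curve, whose length is therefore at most $2\|\mathbf v\|_2$. ∎

**Lemma A.2.** There is a universal $\delta>0$ such that, for all large $n$, some subspace $E\subset\mathbb R^n$ of dimension $m=\lceil\delta n\rceil$ satisfies (3.4).

*Proof.* Let $E$ be the range of an $n\times m$ standard Gaussian matrix. By [DS01, Theorem II.13], each of the following events fails with probability at most $e^{-n/200}$:

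- the smallest singular value is at least $0.9\sqrt n-\sqrt m$;
- a given submatrix with $\lfloor\delta n\rfloor$ rows has norm at most $2\sqrt m+0.1\sqrt n$.

There are at most $(e/\delta)^{\delta n}$ such submatrices. For small $\delta$ and large $n$, all these events hold together with positive probability. The ratio of the second bound to the first is then less than $1/\sqrt8$. ∎
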